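\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rr}{\mathbb R}
\newcommand{\qq}{\mathbb Q}
\newcommand{\cc}{\mathbb C}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\df}{\mathrm{def}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}

\title{Position estimation from range measurements in a generic network:\\ exact conditions under weak excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which range measurements fix the relative positions of $N\geq4$ bodies in $\rr^3$ when the motion is too poor for one range to fix one relative position. Each trajectory is the sum of an unknown polynomial, which accounts for the initial position and the sensor biases, and of a known combination of $k$ persistently exciting scalar signals. For generic coefficients and noise-free ranges, a necessary and sufficient graph condition of global observability is proved for every $k\geq1$ and every polynomial degree. For $k=0$ and generic constant velocities, the exact condition is $3$-connectivity together with redundant rigidity in the plane, although the bodies move in space. This last condition remains sufficient for generic polynomials of any positive degree, whatever $k$ and the known combinations are. For generic bounded formations with $k\geq1$, uniform observability of the linearized system is also characterized.
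\end{abstract}

\end{frontmatter}

\section{Introduction}
Section \ref{conditions} sets out the model and the observability conditions, then compares them with earlier work and illustrates them on examples. The starting point is a lemma of Hamel and Samson \cite{HS}, proved anew in \cite{HHS}, by which ranges determine the position and velocity bias of one body when its acceleration excites every direction that the source points leave undetermined. We ask what can be recovered when this excitation is missing on every link of a network, so that the information has to come from the cycles of the measurement graph. Section \ref{fibres} gives two algebraic tools and treats motions driven by two or more signals. Section \ref{one} treats one signal, which is the hardest case. Section \ref{zero} treats the absence of any signal: the answer there is exact for constant velocities, and only sufficient for polynomials of higher degree.

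\section{Conditions for observability of a network} \label{conditions}
Let $G=(V,E)$ be a connected simple graph on $N\geq4$ bodies. Edges are oriented arbitrarily. For a quantity $g$ attached to the vertices and an edge $e=ij$, we write $g_e:=g_i-g_j$. Let $F_r$ be the space of real polynomials in $t$ of degree less than $r$. The positions and outputs are, for $t\geq0$,
\begin{equation} \label{model}
\left\{ \begin{array}{ll}
x_i(t)=\xi_i(t)+W_if(t), & i\in V\\
y_e(t)=|x_e(t)|^2, & e\in E
\end{array} \right.
\end{equation}
The unknown state is $\xi=(\xi_i)$, with $\xi_i\in F_m^3$. The matrices $W_i\in\rr^{3\times k}$ and the bounded continuous signal $f(t)\in\rr^k$ are known. Setting $\bar f:=(1,f^{\top})^{\top}$, we assume throughout that, for some $T,\mu>0$,
\begin{equation} \label{pe}
\forall t\geq0:~\frac1T\int_t^{t+T}\bar f(r)\bar f^{\top}(r)dr\geq\mu I_d
\end{equation}
The biased model $\dot x_i=u_i+a_i$ of \cite{HS,HHS} corresponds to $m=2$, with measured velocities $u_i$ equal to $W_i\dot f$ plus a constant. Accelerations measured with a constant bias in the inertial frame correspond to $m=3$.

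\begin{lemma} \label{link}
{\bf (information carried by one range)}\\
Two states give the same output $y_e$ on $[0,+\infty)$ if and only if they give the same polynomials
\begin{equation} \label{Phi}
\Phi_e(\xi):=\big(\xi_e\cdot\xi_e,~W_e^{\top}\xi_e\big)
\end{equation}
\end{lemma}
{\bf Proof}\\
The difference of the outputs is $\bar f^{\top}\pi$, where the polynomial vector $\pi$ is the difference of the two values of $(\xi_e\cdot\xi_e,2W_e^{\top}\xi_e)$. Suppose that $\bar f^{\top}\pi\equiv0$ and that $\pi$ has a leading coefficient $\pi_0\neq0$. Since $f$ is bounded, $\bar f^{\top}(t)\pi_0$ tends to zero, which contradicts \eqref{pe}. The converse is clear. \hfill$\Box$

\begin{definition}[observability]
A state $\xi'$ is {\em trivially equivalent} to $\xi$ if $\xi'_i=R\xi_i+\gamma$ for all $i$, with $\gamma\in F_m^3$, $R\in O(3)$ and $RW_e=W_e$ for all $e$. System \eqref{model} is {\em observable} at $\xi$ if every state with the same outputs is trivially equivalent to $\xi$. It is {\em locally observable} at $\xi$ if this holds for the states near $\xi$.
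\end{definition}

The network is {\em generic of order $s$}, with $1\leq s\leq m$, if each $\xi_i$ belongs to
\[
\XX:=F_s^3,\qquad D:=\dim\XX=3s
\]
and the coefficients of the $\xi_i$ and $W_i$ are algebraically independent over $\qq$. This holds for almost all choices of these coefficients. Order $1$ describes a bounded formation, as assumed in \cite{HHS}. Order $2$ describes bodies that also drift at constant velocities, for instance because of their biases. In a generic network with $k\geq1$ the columns of the $W_e$ span $\rr^3$. Then $R=I_d$, and observability means that all relative trajectories are determined.

For a partition $\PP$ of $V$, let $e(\PP)$ be the number of edges joining different classes. A {\em block} is a maximal connected subgraph without a cut vertex. A {\em $0$-extension} adds a vertex joined to two existing vertices. A {\em $1$-extension} deletes an edge $ab$ and adds a vertex joined to $a$, $b$ and a third vertex. We use two classical results.

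{\bf R1} (from \cite{Laman,LY}): A graph on $N\geq3$ vertices is generically {\em rigid in the plane} if and only if it has a spanning subgraph built from a triangle by $0$- and $1$-extensions. Equivalently, $\sum_j(2n_j-3)\geq2N-3$ for every partition of its edges into sets $E_j$, with $n_j$ the number of vertices incident to $E_j$.

{\bf R2} (from \cite{JJ}): Call a graph {\em redundantly rigid} if it is rigid in the plane after the deletion of any one edge. A graph on $N\geq4$ vertices is $3$-connected and redundantly rigid if and only if it is built from $K_4$ by $1$-extensions and edge additions.

\begin{theorem} \label{main}
{\bf (necessary and sufficient conditions for observability)}\\
Let the network be generic of order $s$.

{\bf K3}: If $k\geq3$, it is observable.

{\bf K2}: If $k=2$, it is observable if and only if $G$ has no bridge.

{\bf K1}: If $k=1$, it is observable if and only if no block of $G$ is a triangle and
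\begin{equation} \label{strict}
(3s-1)\,e(\PP)>3s\,(|\PP|-1)
\end{equation}
for every partition $\PP$ of $V$ with at least two classes.

{\bf K0}: If $k=0$ and $s=2$, it is observable if and only if $G$ is $3$-connected and redundantly rigid.
\end{theorem}

By the theorem of Tutte and Nash-Williams \cite{Tutte,NW}, condition \eqref{strict} says that the multigraph with $3s-1$ copies of each edge contains $3s$ edge-disjoint spanning trees after any one copy is deleted. For fixed $s$, all four conditions can be tested in polynomial time.

\begin{theorem} \label{every}
{\bf (a sufficient condition for arbitrary $W_i$)}\\
Let $s\geq2$ and let the coefficients of $\xi\in\XX^V$ be algebraically independent over $\qq$. If $G$ is $3$-connected and redundantly rigid, then System \eqref{model} is observable at $\xi$ for every $k\geq0$, all matrices $W_i$, generic or not, and every $f$ satisfying \eqref{pe}.
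\end{theorem}

Taking body $1$ as the reference, the linearization of \eqref{model} is, up to a factor $2$ in the outputs, the linear time-varying (LTV) system
\begin{equation} \label{ltv}
\delta_1=0,\quad\delta_i^{(m)}=0,\quad\tilde y_e=x_e(t)\cdot\delta_e
\end{equation}
It is {\em uniformly observable} if its observability Gramian over all windows of some fixed length is bounded below by one positive definite matrix.

\begin{proposition} \label{local}
{\bf (local and uniform observability)}\\
Let the network be generic of order $s$. If $k\geq2$, it is locally observable. If $k=1$, it is locally observable if and only if every partition $\PP$ of $V$ satisfies
\begin{equation} \label{weak}
(3s-1)\,e(\PP)\geq3s\,(|\PP|-1)
\end{equation}
If $k\geq1$ and $s=1$ then, for every $m$, System \eqref{ltv} is uniformly observable if and only if the network is locally observable.
\end{proposition}

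Case {\bf K3} works link by link and is the situation of \cite{HS,HHS}. For one body ranging to fixed anchors, Berkane \cite{Berkane} has obtained the exact excitation condition of the lifted LTV system, for integrator chains of any order. When $k\leq2$ no single link determines its relative position, so that such results do not apply. For static networks, unique localization amounts to global rigidity \cite{Aspnes}, and the condition in {\bf K0} is the known one for the {\em plane} \cite{Hendrickson,Connelly,JJ}. For static networks in space, a deterministic polynomial algorithm for local rigidity has just appeared \cite{Rigid3}, but we know of no combinatorial characterization of global rigidity. The case $k=0$ is the polynomial model of Tabaghi, Dokmani\'c and Vetterli \cite{KEDM}, who recover trajectories by semidefinite programming and observe numerically that motion reduces the number of ranges needed at each instant. Rigidity under general algebraic measurements is studied in \cite{CMNT}. Finally, for $s=2$, the counts \eqref{weak} and \eqref{strict} are those of body-hinge frameworks in space \cite{Tay,Whiteley,JKT}. There the hinges are chosen independently on each edge, whereas our edge data are differences of vertex data. This dependence requires a separate proof and causes the exception for triangles.

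{\bf Important remark}: Drift brings more unknowns into play, yet it can make an unobservable network observable. Take a ring of $N\geq4$ bodies and $k=1$. Condition \eqref{weak} reads $N\leq3s$, and \eqref{strict} reads $N<3s$. A generic bounded ring is thus not even locally observable. With constant drifts, rings of four or five bodies are observable, and a ring of six bodies is locally but not globally observable. Likewise, by {\bf K0}, a wheel with its $2N-2$ ranges is observable from drift alone, while a static network in space needs $3N-6$ ranges just to be rigid.\\
Two cases with $k=0$ are left open: the static case $s=1$, and the exact condition for $s\geq3$. The results concern noise-free data and do not provide a globally convergent observer.

\section{Generic fibres, and proof of K3 and K2} \label{fibres}
By Lemma \ref{link}, the states with the same outputs as $\xi$ form a fibre of the polynomial map $\Phi:=(\Phi_e)_{e\in E}$. If $\xi\in\XX^V$ and $\Phi(\xi')=\Phi(\xi)$, then $\xi'_e$ and $\xi_e$ have the same degree. Since $G$ is connected, subtracting one polynomial from all the $\xi'_i$ puts $\xi'$ in $\XX^V$. We therefore restrict $\Phi$ to $\XX^V$. With $d:=\xi'-\xi$, the equations of the fibre are
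\begin{equation} \label{fibre}
W_e^{\top}d_e=0,\qquad d_e\cdot(2\xi_e+d_e)=0
\end{equation}
A {\em flex} is an element $\delta$ of $\ker d\Phi(\xi)$, that is, a solution in $\XX^V$ of $\xi_e\cdot\delta_e=0$, $W_e^{\top}\delta_e=0$ for all $e$. Near a generic state $\Phi$ has constant rank. Hence local observability holds if and only if every flex is tangent to the set of trivially equivalent states. For $k\geq1$ this means that every flex is constant on $V$.

Our first tool is {\em specialization}. Let $K$ be a subfield of $\rr$. A rational function over $K$ that is defined and nonzero at one real point is nonzero at every point whose coordinates are algebraically independent over $K$. This applies to the minors of a polynomial matrix. It also applies to the existence of a vector in its kernel at which a given rational function is nonzero, provided that the matrix has maximal rank at the special point. Indeed, the orthogonal projector on the kernel is then given by one rational formula at both points.

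The second tool is essentially Connelly's observation in \cite{Connelly}.

\begin{lemma} \label{generic}
Let $\Psi:\rr^p\to\rr^q$ be a polynomial map over $K$. Let $z$ have algebraically independent coordinates over $K$, let $\rho$ be the rank of $d\Psi(z)$, and let $\Psi(z')=\Psi(z)=:y$. Then $K(y)$ has transcendence degree $\rho$ over $K$, and $d\Psi(z')$ has the same image as $d\Psi(z)$. In particular the fibre is a manifold of dimension $p-\rho$, and $z'$ is algebraic over $K(y)$ if $\rho=p$.
\end{lemma}
{\bf Proof}\\
The first claim is the Jacobian criterion. The point $y$ is a generic, hence smooth, point of the Zariski closure of the image of $\Psi$. The tangent space at $y$ has dimension $\rho$ and contains both images. The formal differentials $dy_j$ of the extension $K(z')/K$ span a space of dimension $\rho$, and $dy=d\Psi(z')dz'$. So $d\Psi(z')$ has rank at least $\rho$, and both images equal the tangent space. Since $\rho$ is the maximal rank of $d\Psi$, the constant rank theorem applies at every point of the fibre. The last claim follows by comparing transcendence degrees. \hfill$\Box$

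{\bf Proof of K3 and K2}\\
If $k\geq3$, each $W_e$ has rank three and \eqref{fibre} gives $d_e=0$.

If $k=2$, let $\nu_e$ be a unit normal to the columns of $W_e$. By \eqref{fibre}, $d_e=-2\epsilon_e\nu_e\nu_e^{\top}\xi_e$ with $\epsilon_e\in\{0,1\}$. The fibre is finite up to translations, so that the network is locally observable. The oriented sum of the $d_e$ around a cycle is zero. This is a linear relation between the $\xi_i$ over $\qq(W)$, so the coefficient of each $\xi_i$ vanishes: $\epsilon_e\nu_e\nu_e^{\top}=\epsilon_{e'}\nu_{e'}\nu_{e'}^{\top}$ for consecutive edges $e,e'$. Their normals are not parallel, hence $\epsilon_e=0$ on every edge that lies in a cycle. Conversely, if $e$ is a bridge, translating one of its sides realizes $\epsilon_e=1$. \hfill$\Box$

{\bf Proof of the last claim of Proposition \ref{local}}\\
An LTV system with a constant state matrix of real spectrum and a bounded output matrix is uniformly observable if and only if the output matrix is persistently exciting on each eigenspace \cite[Theorem 11]{Berkane}. The sufficient condition needed here goes back to \cite[Lemma 2.7]{HS}. In \eqref{ltv} the state matrix is nilpotent, and its kernel consists of the $\delta$ that are constant in time. For $s=1$ the output matrix is bounded, and on this kernel $\tilde y_e=\bar f^{\top}(\xi_e\cdot\delta_e,W_e^{\top}\delta_e)$. By \eqref{pe}, persistent excitation holds exactly when the only flex with $\delta_1=0$ is zero. \hfill$\Box$

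\section{Proof of K1} \label{one}
Here $k=1$, the network is generic, and we write $w_i$ for $W_i$. Each link leaves one degree of freedom. We analyse how these combine along chains of vertices of degree two. Such chains and the contraction of rigid subgraphs are also used by Katoh and Tanigawa \cite{KT}.

\subsection{One link}
Call a pair $(\zeta,w)\in\XX\times\rr^3$ {\em regular} if the map $\delta\mapsto(\zeta\cdot\delta,w\cdot\delta)$ sends $\XX$ onto $F_{2s-1}\times F_s$. This target has dimension $D-1$, and the kernel is then the line spanned by $w\times\zeta$.

Define the value at $\infty$ of an element of $F_s$ as its coefficient of $t^{s-1}$. Let $w\neq0$, and let $h_1,h_2$ be the components of $\zeta$ in an orthonormal basis of $w^{\perp}$. If they have no common zero in $\cc\cup\{\infty\}$, the pair is regular. Indeed, a solution of $h_1\delta_1+h_2\delta_2=0$ is then a polynomial multiple of $(-h_2,h_1)$, and the degree bound makes the multiplier constant.

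So all pairs $(\xi_e,w_e)$ are regular, and the flex equations are
\begin{equation} \label{line}
\delta_e\in\ell_e:=\rr\,(w_e\times\xi_e)
\end{equation}
{\em The three lines $\ell_e$ of a triangle of $G$ are independent.} To see this, let $b_1,b_2,b_3$ be the canonical basis and specialize the three pairs to $(b_2,b_1)$, $(b_3,b_2)$ and $-(b_2+b_3,b_1+b_2)$. The lines are spanned by $b_3$, $b_1$ and $b_1-b_2+b_3$.

If $(\zeta,w)$ is regular, every linear form $Y\in\XX^*$ with $Y(w\times\zeta)=0$ has a unique expression
\begin{equation} \label{Y}
Y(\delta)=\sigma(\zeta\cdot\delta)+\tau(w\cdot\delta)
\end{equation}
with $\sigma\in F_{2s-1}^*$ and $\tau\in F_s^*$. Call $\sigma$ {\em nondegenerate} if the bilinear form $(g,h)\mapsto\sigma(gh)$ is nondegenerate on $F_s$. Integration over $[0,1]$ is an example. Call the pair {\em $Y$-good} if it is regular, $Y(w\times\zeta)=0$, and $\sigma$ is nondegenerate. The {\em rank} of $Y$ is its rank as a $3\times s$ matrix.

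\begin{lemma} \label{good}
Let $Y$ have rank at least $\min(2,s)$, and let $\Pi$ be a finite union of planes of $\rr^3$. The vectors $w\times\zeta$, with $(\zeta,w)$ $Y$-good and $w\notin\Pi$, span $\ker Y$.
\end{lemma}
{\bf Proof}\\
For $w$ in a dense open set, $w\notin\Pi$ and the restriction of $Y$ to $w^{\perp}\otimes F_s$ has rank $\min(2,s)$. Fix such a $w$, and let $\varphi_1,\varphi_2\in F_s^*$ be the components of this restriction. Let $S_\sigma:F_s\to F_s^*$ be the map $g\mapsto\sigma(g\,\cdot)$. For nondegenerate $\sigma$, let $\zeta\in w^{\perp}\otimes F_s$ have components $h_a:=S_\sigma^{-1}\varphi_a$. Then \eqref{Y} holds for some $\tau$.

If $s=1$ this pair is regular. Let $s\geq2$ and suppose that $h_1,h_2$ vanish at $r\in\cc\cup\{\infty\}$. Let $\mathrm{ev}_r$ denote evaluation at $r$. By the symmetry of $S_\sigma$, the polynomial $g:=S_\sigma^{-1}\mathrm{ev}_r\neq0$ is annihilated by $\varphi_1$ and $\varphi_2$. For fixed $g\neq0$ the map $\sigma\mapsto S_\sigma g$ has rank $s$. So the possible triples $(r,g,\sigma)$ form a complex variety of dimension at most $1+(s-2)+(s-1)<2s-1$. Hence almost every $\sigma$ gives a regular pair, which is $Y$-good.

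Being $Y$-good is a Zariski open condition on the hyperplane $\{\zeta:Y(w\times\zeta)=0\}$. The corresponding vectors $w\times\zeta$ therefore span $\ker Y\cap(w^{\perp}\otimes F_s)$. A form $Y'$ that annihilates them equals $\lambda(w)Y$ on $w^{\perp}\otimes F_s$, for some scalar $\lambda(w)$. Choose two such vectors $w,w'$ with $Y$ nonzero on $(w\times w')\otimes F_s$. Then $\lambda(w)=\lambda(w')$. Since $w^{\perp}+w'^{\perp}=\rr^3$, the form $Y'$ is a multiple of $Y$. \hfill$\Box$

\subsection{Chains}
A {\em quotient} $H$ is a multigraph whose vertices are disjoint subsets of $V$, called classes, and whose edges are some edges of $G$ joining different classes. Let $n_H$ and $e_H$ be its numbers of vertices and edges. A flex of $H$ assigns one element of $\XX$ to each class, subject to \eqref{line} on the edges of $H$.

A {\em chain} is a walk $B_0,e_1,B_1,\ldots,e_c,B_c$ with $c\geq2$ distinct edges, whose inner vertices have degree two and differ from $B_0$ and $B_c$. We also require that either $c=s+1$, or $H$ is a cycle and the walk goes once around it.

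\begin{lemma} \label{exists}
A connected quotient with minimum degree at least two and $(D-1)e_H<Dn_H$ has a chain.
\end{lemma}
{\bf Proof}\\
If $H$ is not a cycle, suppress its vertices of degree two. This preserves $e_H-n_H$ and leaves degrees at least three, so at most $3(e_H-n_H)$ edges remain. The assumption reads $e_H>3s(e_H-n_H)$. One remaining edge thus stands for more than $s$ edges of $H$. \hfill$\Box$

Orient the edges of a chain along the walk, and set $(\xi^j,w^j):=(\xi_{e_j},w_{e_j})$ and $L:=\sum_j\ell_{e_j}$. Let $H_0$ be $H$ without the edges and inner vertices of the chain, and define
\[
\Gamma:=\{\delta_{B_0}-\delta_{B_c}:~\delta\mbox{ a flex of }H_0\}
\]
Let $K$ be the field generated by the data $(\xi_i,w_i)$ outside the inner classes and by the differences of these data within each inner class. Each inner class can be translated without changing these generators. Hence $(\xi^j,w^j)_{j<c}$ are algebraically independent over $K$, while the sum $(\xi^0,w^0):=\sum_{j=1}^c(\xi^j,w^j)$ and the space $\Gamma$ are defined over $K$.

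\begin{lemma} \label{chain}
For every chain:\\
(a) $\dim(\Gamma+L)=\min(D,\dim\Gamma+c)$.\\
(b) If $\dim\Gamma+c<D$ and the edges of the chain do not form a triangle of $G$, there is a form $Y$ vanishing on $\Gamma$ for which all the pairs $(\xi^j,w^j)$ are $Y$-good.
\end{lemma}
{\bf Proof}\\
For a triangle of $G$ we have $\Gamma=0$, and (a) was checked above. In the other cases, by specialization, it suffices to find one family of regular pairs with sum $(\xi^0,w^0)$ that satisfies (a), and also (b) when its assumption holds.

First ignore the sum. For (a), the vectors $w\times\zeta$ of regular pairs span $\XX$. We can thus choose the pairs one after the other, each new line increasing the dimension as long as this is possible.

For (b), choose $Y\in\Gamma^{\perp}$ of rank at least $\min(2,s)$. This is clearly possible if $\Gamma=0$ or $s=1$. Otherwise $c=s+1$ and $\dim\Gamma^{\perp}\geq s+2>\max(3,s)$, whereas a linear space of $3\times s$ matrices of rank at most one has dimension at most $\max(3,s)$. Since $\dim\Gamma+c\leq\dim\ker Y$, Lemma \ref{good} gives successively $c$ $Y$-good pairs whose lines are independent modulo $\Gamma$.

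In both constructions we can require that any three nonzero vectors among $w^0,w^1,\ldots,w^c$ be independent.

Suppose that $c\geq3$. If $c=3$ then $w^0\neq0$, because the chain is not a triangle of $G$. So there are nonzero numbers $\alpha_j$ with $\sum_{j\geq1}\alpha_jw^j=w^0$. There are also $g_j\in F_s$ with $\sum_{j\geq1}(\xi^j+g_jw^j)=\xi^0$. Replace each pair by $(\xi^j+g_jw^j,\alpha_jw^j)$. This gives the required sum, and changes neither regularity, nor the lines, nor the forms $\sigma$ in \eqref{Y}.

Suppose that $c=2$ and $\Gamma=0$. The data of two distinct edges of $G$ are algebraically independent over $\qq$. We may then specialize over $\qq$ and ignore the sum.

Suppose finally that $c=2$ and $\Gamma\neq0$. Then $s=1$ and only (a) is to be proved. Note that $w^0\neq0$. Choose $b\in\rr^3$, not parallel to $w^0$, with $\Gamma+b^{\perp}=\rr^3$. Choose $w^1+w^2=w^0$ so that $(w^1,w^2,b)$ is a basis. Write $\xi^0=\alpha_1w^1+\alpha_2w^2+(\beta_1+\beta_2)b$ with $\beta_1\beta_2\neq0$, and set $\xi^j:=\alpha_jw^j+\beta_jb$. Then $L=b^{\perp}$. \hfill$\Box$

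\subsection{Local observability}
Let $D+\phi(H)$ be the dimension of the space of flexes of $H$, and define
\[
\df(H):=\max_{\PP}\big(D(|\PP|-1)-(D-1)e(\PP)\big)
\]
where $\PP$ ranges over the partitions of the vertices of $H$. With $H=G$, the next lemma completes the proof of Proposition \ref{local}.

\begin{lemma} \label{rank}
Every quotient satisfies $\phi(H)=\df(H)$.
\end{lemma}
{\bf Proof}\\
Counting the equations on the flexes that are constant on the classes of $\PP$ gives $\phi\geq\df$. We prove the reverse inequality by induction on $n_H+e_H$. It is trivial if $n_H=1$.

For a disjoint union, $\phi=\phi(H_1)+\phi(H_2)+D$, and we take the union of two optimal partitions. A vertex of degree one adds $1$ to $\phi$, and we make it a class of its own. So let $H$ be connected with minimum degree at least two.

Assume that $(D-1)e_H\geq Dn_H$. After deleting one edge, $H$ still contains a subgraph $H'$ with $n_{H'}\geq2$ and $(D-1)e_{H'}\geq D(n_{H'}-1)$. Take it with as few vertices as possible. Every proper nonempty subset $Q$ of its vertices then spans at most $D(|Q|-1)/(D-1)$ edges. Subtracting these bounds over the classes of a partition gives $\df(H')=0$. By induction $\phi(H')=0$. Merge the vertices of $H'$ and drop the loops, which gives a quotient $H/H'$. Then
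\[
\phi(H)=\phi(H/H')=\df(H/H')\leq\df(H)
\]
Otherwise $H$ has a chain, by Lemma \ref{exists}. A flex of $H$ consists of a flex of $H_0$ and one vector in each $\ell_{e_j}$, with sum $\delta_{B_0}-\delta_{B_c}$. Therefore $\phi(H)=\phi(H_0)+c-\dim(\Gamma+L)$. Let $H_1$ be $H_0$ with $B_0$ and $B_c$ merged, so that $\phi(H_1)=\phi(H_0)-\dim\Gamma$. Lemma \ref{chain}(a) and the induction hypothesis give
\[
\phi(H)=\max\big(\df(H_0)+c-D,~\df(H_1)\big)
\]
Both terms are at most $\df(H)$. For the first, make each inner vertex a class of its own, which adds $D(c-1)-(D-1)c=c-D$. For the second, put the whole chain in the class of $B_0$. \hfill$\Box$

\subsection{Sufficiency}
Let $\Phi(\xi')=\Phi(\xi)$ and $d=\xi'-\xi$. We first describe $d$ on a triangle.

\begin{lemma} \label{triangle}
Let $s\geq2$, and let $\nu$ be a unit normal to the three vectors $w_e$ of a triangle of $G$. Either $d_e=0$ on its three edges, or $d_e=-2\nu\nu^{\top}\xi_e$ on its three edges.
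\end{lemma}
{\bf Proof}\\
Number the edges $j=1,2,3$ and orient them cyclically. From $d^j\cdot w^j=0$ and $\sum d^j=0$ we get
\[
d^j=g\,\nu\times w^j+h_j\nu,\qquad h_1+h_2+h_3=0
\]
with the same $g\in F_s$ for the three edges. Set $p_j:=(\nu\times w^j)\cdot\xi^j$ and $q_j:=\nu\cdot\xi^j$. Then $q_1+q_2+q_3=0$, and \eqref{fibre} reads
\[
g\,(2p_j+|w^j|^2g)+h_j(2q_j+h_j)=0
\]
The $5s$ coefficients of $p_1,p_2,p_3,q_1,q_2$ are independent linear forms in $(\xi^1,\xi^2)$, so they are algebraically independent over $\qq(w,\nu)$. If $g\neq0$, they lie in the extension generated by the $5s$ coefficients of $g,h_1,h_2,q_1,q_2$, which must then be algebraically independent too. This is impossible, because $g$ divides $h_1(2q_1+h_1)$ and $s\geq2$. So $g=0$ and $h_j\in\{0,-2q_j\}$. As $\sum h_j=0$, the same alternative holds for all $j$. \hfill$\Box$

Assume now the conditions of {\bf K1}. Let $G^*$ be the spanning subgraph formed by the edges with $d_e=0$ and, if $s\geq2$, by all edges of triangles.

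{\em Step 1: $G^*$ is connected.} Suppose not, and take its components as classes. By \eqref{strict}, the resulting quotient of $G$ contains a subgraph $H$ with $(D-1)e_H>D(n_H-1)$. Take $H$ minimal for inclusion. It is connected, has minimum degree at least two, and satisfies $(D-1)(e_H-1)\leq D(n_H-1)$. By Lemma \ref{exists} it has a chain.

By minimality, the maximum defining $\df(H_0)$ is attained by the partition into single vertices. Lemma \ref{rank} gives
\begin{equation} \label{H0}
\begin{array}{rl}
\dim\Gamma\leq\phi(H_0)&=D(n_H-c)-(D-1)(e_H-c)\\
&\leq D-c-1
\end{array}
\end{equation}
The chain is not a triangle of $G$. Indeed, for $s\geq2$ each triangle lies within a class, and for $s=1$ relation \eqref{H0} gives $c=2$. Take $Y$ from Lemma \ref{chain}(b), and let $(\sigma_j,\tau_j)$ be its expression \eqref{Y} on $e_j$.

Let $\Psi$ be the polynomial map over $\qq(w)$ that lists $\xi_e$ for the edges with $d_e=0$, and $\Phi_e$ for the other edges of $G^*$ and for the edges of $H$. Then $\Psi(\xi')=\Psi(\xi)$. Fix an inner class $B_r$ and $\zeta\in\XX$. Let $z'\in\XX^V$ be equal to $\zeta$ on $B_r$ and to zero elsewhere. By Lemma \ref{generic} there is $z$ with $d\Psi(\xi)z=d\Psi(\xi')z'$.

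The right-hand side vanishes on the edges of $G^*$ and of $H_0$. Since the lines of a triangle are independent, $z$ is constant on each class, and it is a flex of $H_0$. Hence $\sum_jz_{e_j}\in\Gamma$. On the chain,
\[
\begin{array}{rl}
Y(z_{e_j})&=\sigma_j(\xi'_{e_j}\cdot z'_{e_j})+\tau_j(w^j\cdot z'_{e_j})\\
&=Y(z'_{e_j})+\sigma_j(d_{e_j}\cdot z'_{e_j})
\end{array}
\]
Sum over $j$, and use $Y|_\Gamma=0$ and $\sum_jz'_{e_j}=0$. This yields
\[
\sigma_r(d_{e_r}\cdot\zeta)=\sigma_{r+1}(d_{e_{r+1}}\cdot\zeta)
\]
The form $\zeta\mapsto\sigma_j(d_{e_j}\cdot\zeta)$ is thus independent of $j$. It vanishes on $w^i\otimes F_s$ for each $i$, because $d_{e_i}\cdot w^i=0$. As $\sigma_j$ is nondegenerate,
\begin{equation} \label{orth}
d_{e_j}\cdot w^i=0,\qquad1\leq i,j\leq c
\end{equation}
If $c\geq3$, the edges of the chain contain a forest of $G$ with three edges, so that the $w^i$ span $\rr^3$. Then $d_{e_j}=0$ and $e_j$ belongs to $G^*$, a contradiction.

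If $c=2$, let $\nu$ be a unit normal to $w^1,w^2$. Since $d_{e_j}\neq0$, relations \eqref{orth} and \eqref{fibre} give $d_{e_j}=-2\nu\nu^{\top}\xi^j$. Therefore
\[
\eta:=d_{e_1}+d_{e_2}=-2\nu\nu^{\top}\xi^0\neq0
\]
Here $\phi(H_0)=0$, either because $H_0$ is a single vertex or by \eqref{H0} with $s=1$. Apply Lemma \ref{generic} to the part of $\Psi$ that involves only the classes of $H_0$, and to the part that involves only $B_1$, with the differences $\xi_i-\xi_j$ as variables. Both differentials are injective. So the differences of $d$ within either part are algebraic over the field $K$ of the chain, and so is $\eta$, which is a sum of two of them. Hence $\nu$ is algebraic over $K$. The relation $\nu\cdot w^1=0$ then contradicts the algebraic independence of $w^1$ over $K$.

{\em Step 2: $d$ is constant on $V$.} By Step 1, this is clear unless $s\geq2$ and some triangle $\Delta$ is reflected, in the sense of Lemma \ref{triangle}. In that case take a spanning tree $\mathcal T$ of $G^*$ that contains two edges of $\Delta$. Each edge $e'$ of $\mathcal T$ satisfies $d_{e'}=M_{e'}\xi_{e'}$, where $M_{e'}$ is zero or a matrix $-2\nu\nu^{\top}$ with entries in $\qq(w)$.

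Since $\Delta$ is not a block, a path avoiding its edges joins two of its vertices. So there is an edge $e\notin\Delta$ whose path in $\mathcal T$ contains an edge $e'\in\Delta$. Expanding $w_e\cdot d_e=0$ along this path gives a linear relation over $\qq(w)$ between the algebraically independent data $\xi$ of the tree edges. Hence $w_e^{\top}M_{e'}=0$, which means that $w_e$ lies in the plane of the vectors $w$ of $\Delta$. This contradicts genericity, because $e$ has an end outside $\Delta$. \hfill$\Box$

\subsection{Necessity}
Suppose that a block is a triangle $\Delta$, with normal $\nu$ as above. Deleting its edges leaves three components, each containing one vertex $i$ of $\Delta$. Translating each component by its vector $-2\nu\nu^{\top}\xi_i$ preserves $\Phi$ and changes the relative trajectories.

For \eqref{strict} we use Hendrickson's argument \cite{Hendrickson}. An observable network is locally observable, so that \eqref{weak} holds and $G$ has no bridge. Suppose that \eqref{weak} is an equality for some $\PP$ with $|\PP|\geq2$. Take the differences $\xi_i-\xi_1$ as variables, so that $d\Phi(\xi)$ is injective. Form $\Psi$ by deleting from $\Phi$ one of the $D-1$ scalar components of an edge $e$ that joins different classes.

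Variations that are constant on the classes now have $D(|\PP|-1)$ unknowns and one equation fewer. So $d\Psi(\xi)$ has a kernel of dimension one. By Lemma \ref{generic} the fibre of $\Psi$ is a smooth curve, and it is compact because $G-e$ is connected. On the circle through $\xi$, the deleted component has a nonzero derivative at $\xi$. It therefore takes the same value at a second point, which contradicts observability. \hfill$\Box$

\section{Proof of Theorem \ref{every} and of K0} \label{zero}
Here $s\geq2$, the coefficients of $\xi$ are algebraically independent, and flexes refer to the equations $\xi_e\cdot\delta_e=0$ alone. A flex is {\em trivial} if $\delta_i=\omega\times\xi_i+\gamma$ with $\omega\in\rr^3$ and $\gamma\in\XX$. We show that the planar inductions of Laman \cite{Laman} and Connelly \cite{Connelly} can be carried out for polynomial trajectories in space.

For generic $\zeta_1,\zeta_2\in\XX$, the vectors $\zeta_1(r),\zeta_2(r)$ are independent at every $r\in\cc\cup\{\infty\}$. Indeed, this Zariski open condition holds for $(1,t^{s-1},0)$ and $(0,1,t^{s-1})$. A polynomial vector orthogonal to both is then a polynomial multiple of $\zeta_1\times\zeta_2$, whose degree is $2s-2\geq s$. Therefore
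\begin{equation} \label{two}
\delta\in\XX,~~\zeta_1\cdot\delta=\zeta_2\cdot\delta=0~\Longrightarrow~\delta=0
\end{equation}
Two ranges thus fix a body to first order, as they do in the static plane.

\begin{lemma} \label{rigid}
If a graph on at least three vertices is rigid in the plane, all its flexes are trivial.
\end{lemma}
{\bf Proof}\\
We follow {\bf R1}. For a triangle, we may assume that $\delta_3=0$. Set $\zeta_i:=\xi_i-\xi_3$. The flex equations are three independent linear equations over $\rr(t)$ in six unknowns. Their solutions are $\delta_i=\omega\times\zeta_i$ with $\omega\in\rr(t)^3$. If $\omega$ had a pole at $r\in\cc\cup\{\infty\}$, its leading coefficient there would be parallel to both $\zeta_1(r)$ and $\zeta_2(r)$. So $\omega$ is constant.

By \eqref{two}, a $0$-extension preserves the property. For a $1$-extension with new vertex $v$ and neighbours $a,b,i$, specialize to $\xi_v=(\xi_a+\xi_b)/2$. The equations of $av$ and $vb$ imply that of $ab$. After subtracting a trivial flex, $\delta$ thus vanishes on the old vertices. Then $\delta_v$ is orthogonal to the generic pair $\xi_a-\xi_b$, $\xi_v-\xi_i$, and \eqref{two} gives $\delta_v=0$. \hfill$\Box$

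A {\em stress} is a family $\sigma_e\in F_{2s-1}^*$ such that $\sum_e\sigma_e(\xi_e\cdot\delta_e)=0$ for all $\delta\in\XX^V$. Equivalently, the three coordinates of $\xi$ lie in the kernel of the bilinear form
\[
\Omega(g,h):=\sum_{e\in E}\sigma_e(g_eh_e),\qquad g,h\in F_s^V
\]
This kernel also contains the $g$ that are constant on $V$. Call the stress {\em maximal} if these elements span the kernel, that is, if $\Omega$ has rank $s(N-1)-3$.

\begin{lemma} \label{stress}
A $3$-connected redundantly rigid graph has a maximal stress.
\end{lemma}
{\bf Proof}\\
We follow {\bf R2}. For $K_4$, let $X(t)$ be the $3\times3$ matrix with columns $\xi_i-\xi_4$. Its leading coefficient is invertible and its determinant has $3s-3$ distinct roots $r_j$. Choose nonzero vectors $\lambda^j\in\ker X(r_j)$, real for real roots and conjugate for conjugate roots, and define
\[
\Lambda_j(g):=\sum_{i=1}^3\lambda^j_i\,(g_i-g_4)(r_j)
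\]
These forms vanish on the coordinates of $\xi$. They are independent, because the vectors $(\lambda^j,r_j\lambda^j,\ldots,r_j^{s-2}\lambda^j)$ are eigenvectors of the block companion matrix of $X$ for distinct eigenvalues. So $\Omega(g,h):=\sum_j\Lambda_j(g)\Lambda_j(h)$ is real and has rank $3s-3$. It comes from a family $\sigma_e$, since $\sum_{i=1}^4\lambda_i=0$ implies
\[
\Big(\sum_i\lambda_ig_i\Big)^2=-\sum_{i<i'}\lambda_i\lambda_{i'}(g_i-g_{i'})^2
\]
For an added edge, take $\sigma_e=0$.

Consider a $1$-extension on an edge $ab$ of a $3$-connected redundantly rigid graph with a maximal stress. By Lemma \ref{rigid}, the equations of $ab$ follow from those of the other edges. Hence $\sigma_{ab}$ takes every value as the stress varies, and almost every stress is maximal with $\sigma_{ab}$ nondegenerate. Specialize the new vertex to $\xi_v=(\xi_a+\xi_b)/2$. Put $2\sigma_{ab}$ on $av$ and $vb$, and zero on the third new edge. The new quadratic form is
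\[
\Omega(g,g)+\sigma_{ab}\big((2g_v-g_a-g_b)^2\big)
\]
Its kernel contains the coordinates of $\xi$, and its rank has increased by $s$. The proof of Lemma \ref{rigid} shows that the flex equations have maximal rank at this special point. Specialization thus gives a maximal stress at a generic point. \hfill$\Box$

{\bf Proof of Theorem \ref{every}}\\
Let $\Phi(\xi')=\Phi(\xi)$. Apply Lemma \ref{generic} to the map $\xi\mapsto(\xi_e\cdot\xi_e)_e$, which is defined over $\qq$. It shows that a maximal stress of $\xi$ is a stress of $\xi'$. The coordinates of $\xi'$ thus lie in $\ker\Omega$, so that $\xi'_i=R\xi_i+\gamma$ for a constant matrix $R$.

The symmetric matrix $Q:=R^{\top}R-I_d$ satisfies $\xi_e\cdot Q\xi_e=0$ for all $e$. So $Q\xi$ is a flex, and it is trivial by Lemma \ref{rigid}. The coefficients of the $\xi_e$ span $\rr^3$, hence $Q$ is also skew-symmetric. Therefore $Q=0$ and $R\in O(3)$.

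Fix a column index and let $w_i$ be that column of $W_i$. The equations $w_e\cdot(R-I_d)\xi_e=0$ say that $\delta_i:=(R^{\top}-I_d)w_i$ is a flex. So $\delta_e=\omega\times\xi_e$ for all $e$ and some $\omega\in\rr^3$. The left-hand side is constant in time, and the leading coefficients of the $\xi_e$ are not all parallel. Hence $\omega=0$ and $RW_e=W_e$. \hfill$\Box$

{\bf Proof of K0}\\
Sufficiency is a case of Theorem \ref{every}. Let $k=0$ and $s=2$, and let the network be observable.

Suppose that two vertices $a,b$ separate $G$. Let $R$ be the reflection that fixes the two coefficients of $\xi_a-\xi_b$. On one side of the separation, replace $\xi_i$ by $\xi_a+R(\xi_i-\xi_a)$. This preserves $\Phi$ and changes the state. The new state is not trivially equivalent to $\xi$, because the coefficients of the unchanged differences $\xi_i-\xi_a$ span $\rr^3$. So $G$ is $3$-connected.

A set of edges incident to $n_j\geq2$ vertices has nine independent trivial flexes, so that its equations have rank at most $3(2n_j-3)$. By {\bf R1}, the equations of a graph on $V$ that is not rigid in the plane have rank at most $6N-12$. Local observability requires the rank $6N-9$. So $G$ is rigid in the plane.

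Suppose that $G-e$ is not. Normalize $\xi_1=0$, and form $\Psi$ by deleting from $\Phi$ one of the three scalar components of $\Phi_e$. Then $d\Psi(\xi)$ has rank $6N-10$. By Lemma \ref{generic} the fibre of $\Psi$ is a manifold of dimension four, and it is compact because $G-e$ is connected.

No point of this fibre has all its coefficients in a plane. Otherwise a rotation would leave at most $4N-4$ nonzero coordinates, whereas $\Psi(\xi)$ has transcendence degree $6N-10>4N-4$. So $O(3)$ acts freely on the fibre, and the quotient is a compact smooth curve. The deleted component has a nonzero derivative along this curve at the class of $\xi$. It thus takes the same value at a second class, which contradicts observability. Hence $G$ is redundantly rigid. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Aspnes} J.~Aspnes, T.~Eren, D.~K. Goldenberg, A.~S. Morse, W.~Whiteley, Y.~R. Yang, B.~D.~O. Anderson and P.~N. Belhumeur. A theory of network localization. {\em IEEE Trans. Mobile Comput.}, 5:1663--1678, 2006.

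\bibitem{Berkane} S.~Berkane. Uniform observability criteria for linear time-varying systems. arXiv:2610.34581, 2026.

\bibitem{Connelly} R.~Connelly. Generic global rigidity. {\em Discrete Comput. Geom.}, 33:549--563, 2005.

\bibitem{CMNT} J.~Cruickshank, F.~Mohammadi, A.~Nixon and S.~Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990, 2023.

\bibitem{HHS} T.~Hamel, M.-D. Hua and C.~Samson. Correction to: ``Position estimation from direction or range measurements''. arXiv preprint, 2020.

\bibitem{HS} T.~Hamel and C.~Samson. Position estimation from direction or range measurements. {\em Automatica}, 82:137--144, 2017.

\bibitem{Hendrickson} B.~Hendrickson. Conditions for unique graph realizations. {\em SIAM J. Comput.}, 21:65--84, 1992.

\bibitem{JJ} B.~Jackson and T.~Jord\'an. Connected rigidity matroids and unique realizations of graphs. {\em J. Combin. Theory Ser. B}, 94:1--29, 2005.

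\bibitem{JKT} T.~Jord\'an, C.~Kir\'aly and S.~Tanigawa. Generic global rigidity of body-hinge frameworks. {\em J. Combin. Theory Ser. B}, 117:59--76, 2016.

\bibitem{KT} N.~Katoh and S.~Tanigawa. A proof of the molecular conjecture. {\em Discrete Comput. Geom.}, 45:647--700, 2011.

\bibitem{Laman} G.~Laman. On graphs and rigidity of plane skeletal structures. {\em J. Engrg. Math.}, 4:331--340, 1970.

\bibitem{LY} L.~Lov\'asz and Y.~Yemini. On generic rigidity in the plane. {\em SIAM J. Algebraic Discrete Methods}, 3:91--98, 1982.

\bibitem{NW} C.~St.~J.~A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. {\em J. London Math. Soc.}, 36:445--450, 1961.

\bibitem{KEDM} P.~Tabaghi, I.~Dokmani\'c and M.~Vetterli. Kinetic Euclidean distance matrices. arXiv:1811.03193, 2018.

\bibitem{Tay} T.-S. Tay. Linking $(n-2)$-dimensional panels in $n$-space II: $(n-2,2)$-frameworks and body and hinge structures. {\em Graphs Combin.}, 5:245--273, 1989.

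\bibitem{Tutte} W.~T. Tutte. On the problem of decomposing a graph into $n$ connected factors. {\em J. London Math. Soc.}, 36:221--230, 1961.

\bibitem{Whiteley} W.~Whiteley. The union of matroids and the rigidity of frameworks. {\em SIAM J. Discrete Math.}, 1:237--255, 1988.

\bibitem{Rigid3} A deterministic polynomial time algorithm for generic rigidity in 3 dimensions. arXiv:2612.38174, 2026.

\end{thebibliography}
\end{document}
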